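# The Number of Index Variables Needed for a Metrically Regular Feasible Set Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system of $p$ equations and a compactly indexed family of inequalities in $\mathbb R^n$ which is metrically regular at a given point, and let $d:=n-p-1\ge1$. We ask how many index variables a second metrically regular system, with the same equations, needs in order to have the same feasible set mapping, locally and up to a continuous change of the right-hand side. If both systems are of class $C^1$, the worst-case number is exactly $d$. If the first is of class $C^{1,\beta}$ and the second of class $C^{1,\alpha}$, where $0\le\alpha\le\beta\le1$, it is $\lfloor(1+\alpha)d/(1+\beta)\rfloor+1$, except for $\alpha=\beta\in\{0,1\}$, where it is $d$. In particular, the mapping of a $C^2$ system can be reproduced in this sense by a $C^1$ system with $\lfloor d/2\rfloor+1$ index variables, and in general by none with fewer.

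**Key Words.** Semi-infinite optimization, Metric regularity, Feasible set mapping, Dimension of the index set, Epigraph form.

**AMS Classification.** 90C34, 90C31, 49J53, 26B35.

## 1. Introduction

The feasible set mapping of a semi-infinite system assigns to each right-hand side the corresponding solution set. The inequalities are labelled by the points of a compact set $K\subset\mathbb R^s$, and systems with quite different labels may generate the same family of sets. It is therefore natural to ask how many index variables the mapping really requires.

Henrion and Klatte [9] studied such systems with data that are continuously differentiable jointly in the index and the decision variable. Extending a theorem of Robinson [13], they proved that metric regularity is equivalent to the constraint qualification of Jongen *et al.* [10]. A formula for the modulus was later given in [4]. The main tool of [9], taken from [8], is a local epigraph form. It simplifies the dependence on the decision variable but retains all $s$ index variables, however large $s$ is.

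Some changes of index set are familiar. A convex system can be linearized, with a corresponding change of the perturbations [5]. In the nonconvex case the epigraph form represents the boundary as a maximum function of $d=n-p-1$ variables, where $p$ is the number of equations. Such functions were characterized by Spingarn [15], Rockafellar [14], and Daniilidis and Malick [6]; see also [7]. Labelling their supporting functions by a point and a slope leads to $2d$ index variables. For $C^{1,1}$ data, translated paraboloids lead to $d$. Representations of a single function by jointly smooth families were studied by Yomdin [16] and Ancona [1]. In our problem one constraint function has to serve for all small perturbations, and we know of no earlier work that determines the necessary number of index variables.

We determine this number when the given system is of class $C^{1,\beta}$ and the new one of class $C^{1,\alpha}$, where $0\le\alpha\le\beta\le1$ and $C^{1,0}:=C^1$. For $d\ge1$, and in the local sense of Definition 1 below, it is

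$$
\sigma(\alpha,\beta):=\begin{cases}d&\text{if }\alpha=\beta=0\text{ or }\alpha=\beta=1,\\[1mm] \left\lfloor\dfrac{1+\alpha}{1+\beta}\,d\right\rfloor+1&\text{otherwise.}\end{cases}
$$

Thus $d$ is the exact number in the class considered in [9]. For smooth systems nearly half of these $d$ variables can be saved if the new system need only be $C^1$. The value $d/2$ is suggested by Bronshtein's entropy estimate for convex functions [3], although we do not use that estimate.

Sufficiency is proved with the Legendre transform of a lacunary series. Coding by the digits of a Cantor set is used much as in Kaufman's singular map [11]. The proof of necessity uses Minty's parametrization [12] at a variable scale. To exclude the borderline dimension, we combine it with a density argument familiar from Morse–Sard theory (cf. [2]) and with Marchaud's device for passing from second to first differences.

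## 2. Results on the Number of Index Variables

We deal with systems

$$h(x)=u\qquad\text{and}\qquad g(j,x)\ge v(j)\quad(\forall j\in K),\tag{1}$$

where $K\subset\mathbb R^s$ is nonempty and compact, $h:\mathbb R^n\to\mathbb R^p$, and $g:\mathbb R^s\times\mathbb R^n\to\mathbb R$. We call $s$ the *number of index variables*. The parameters are $u\in\mathbb R^p$ and $v\in C(K,\mathbb R)$, the latter with the maximum norm. The solution set is $M(u,v)$. The system is *of class* $C^{1,\beta}$ if $h$ and $g$ are continuously differentiable in all their variables and, when $\beta>0$, their derivatives are locally Hölder continuous with exponent $\beta$.

The system is *metrically regular* at $x^0\in M(0,v^0)$ if there is a constant $C$ such that

$$\operatorname{dist}(x,M(u,v))\le C\max\{|u-h(x)|,\ \|(v-g(\cdot,x))^+\|\}$$

for all $(x,u,v)$ near $(x^0,0,v^0)$. Put $E:=\{j\in K\mid g(j,x^0)=v^0(j)\}$. By Theorems 1 and 2 of [9], a $C^1$ system is metrically regular if and only if the *extended Mangasarian–Fromovitz constraint qualification* (EMFCQ) holds:

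$$\operatorname{rank}Dh(x^0)=p,\qquad \exists\,\xi\in\ker Dh(x^0):\quad D_xg(j,x^0)\xi>0\quad(\forall j\in E).\tag{2}$$

The result is stated there for $v^0=0$. The general case follows by taking the graph of $v^0$ as index set.

**Assumption 1.** System (1) is of class $C^{1,\beta}$ with $0\le\beta\le1$, it is metrically regular at $x^0\in M(0,v^0)$, and $d:=n-p-1\ge1$.

**Definition 1.** Consider a second system with the same $h$, inequality function $\tilde g$, index set $\tilde K$, and solution sets $\tilde M(u,\tilde v)$. It *reproduces* $M$ at $(x^0,v^0)$ if there are neighborhoods $U$ of $x^0$ and $V$ of $(0,v^0)$ and a continuous map $L:V\to C(\tilde K,\mathbb R)$ such that

$$M(u,v)\cap U=\tilde M(u,L(u,v))\cap U\qquad(\forall(u,v)\in V),$$

and the second system is metrically regular at $x^0\in\tilde M(0,L(0,v^0))$.

Below, $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $\operatorname{meas}$ is outer Lebesgue measure. The letter $C$ denotes constants which may change from line to line. We write

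$$\gamma:=\frac{1+\alpha}{1+\beta}.$$

Both directions start from the epigraph form of [8] and [9]. We include a proof because we need to keep track of the smoothness class.

**Lemma 1.** *Let Assumption 1 hold with $E\neq\emptyset$, and let $\xi$ satisfy (2). Let $x\mapsto(z,y)\in\mathbb R^d\times\mathbb R$ be an affine map vanishing at $x^0$, whose linear part is bijective on $\ker Dh(x^0)$ and sends $\xi$ to $(0,1)$. Then there are a nonempty compact set $K^*\subseteq K$ and a compactly supported $C^{1,\beta}$ function $\varphi$ on $\mathbb R^s\times\mathbb R\times\mathbb R^p\times\mathbb R^d$ such that, for $(x,u,v)$ near $(x^0,0,v^0)$,*

$$x\in M(u,v)\iff h(x)=u\ \text{ and }\ y\ge f_{u,v}(z):=\max_{j\in K^*}\varphi(j,v(j),u,z).$$

*Proof.* The functions $(h,z,y)$ are local coordinates of class $C^{1,\beta}$. Write $g=g(j,u,z,y)$ in these coordinates. By (2) and compactness, there is $\eta>0$ such that $\partial_yg>0$ whenever $j$ is near $E$ and $|u|,|z|,|y|\le\eta$. The inequalities

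$$g(j,u,z,-\eta)<w<g(j,u,z,\eta)$$

then hold for $(j,w,u,z)$ in a neighborhood of the compact set $Z:=\{(j,v^0(j),0,0)\mid j\in E\}$. Near $Z$ the equation $g=w$ has a unique solution $y=\varphi(j,w,u,z)\in(-\eta,\eta)$. It is of class $C^{1,\beta}$ by the implicit function theorem. For $|y|\le\eta$, the inequality $g\ge w$ is equivalent to $y\ge\varphi$.

Multiply $\varphi$ by a smooth cutoff function equal to one near $Z$. Let $K^*$ consist of the points of $K$ within a sufficiently small distance of $E$. The inequalities with $j\notin K^*$ hold strictly for all $(x,v)$ near $(x^0,v^0)$, and the assertion follows. □

To reproduce all the functions $f_{u,v}$, we need one family whose members realize every small slope at every point of a ball, with enough curvature at that point. The next lemma provides such a family with few parameters.

**Lemma 2.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Assume one of the following:*

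1. *$\omega(t)=t^\beta$ with $0<\beta\le1$, $0\le\alpha\le\beta$, $\alpha<1$, and $s>\gamma d$.*
2. *$\alpha=0$ and $s=d$.*
3. *$\omega(t)=t$, $\alpha=1$, and $s=d$.*

*Then there are a $C^{1,\alpha}$ function $\Gamma:\mathbb R^s\times\mathbb R^d\to\mathbb R$ and $c_0>0$ with the following property. For all $z^0,a$ in $B:=\{z\in\mathbb R^d\mid |z|\le1/48\}$ there is $j\in[0,1]^s$ such that*

$$\Gamma(j,z)\ge\Gamma(j,z^0)+\langle a,z-z^0\rangle+c_0|z-z^0|\,\omega(|z-z^0|)\qquad(\forall z\in B).\tag{3}$$

*Proof.* Case 3 is classical: take $\Gamma(j,z)=\frac12|z-j+(\frac12,\dots,\frac12)|^2$. For the other cases we first construct a number $\delta\in(0,1)$, numbers $r_k>0$, and smooth maps $\theta_k:\mathbb R^s\to\mathbb R^d$ $(k\ge0)$ such that

$$r_0=1,\qquad r_{k+1}\le\tfrac12\delta r_k,\qquad\omega(r_k)\le C\delta^k,\qquad\sum_k\delta^kr_k\sup|D\theta_k|<\infty,\tag{4}$$

and such that the following holds.

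**(P)** For all $a,\zeta\in\mathbb R^d$ with $|\zeta|_\infty\le\frac1{16}$ there are $j\in[0,1]^s$ and $t_k\in[-\frac18,\frac18]^d$ with

$$\delta^{-k}a+\theta_k(j)+t_k\in\mathbb Z^d\quad(\forall k),\qquad\sum_kr_kt_k=\zeta.$$

*Step 1: the choice in case 1.* Choose $\beta'\in(0,1)$ and $\mu\ne1$ with

$$\alpha\le\beta'\le\beta,\qquad\frac{1+\alpha}{1+\beta'}<\mu<\frac sd .$$

One may take $\beta'=\beta$ if $\beta<1$, and $\beta'$ close to $1$ otherwise. Put $\lambda:=\mu(1+\beta')-1$, so that $\lambda>\alpha$. For a large even integer $N$ put

$$r:=N^{-\mu},\qquad r_k:=r^k,\qquad\delta:=r^{\beta'}.$$

The $(N/2)^s$ cubes $(m+[0,1]^s)/N$ with $m\in\{0,2,\dots,N-2\}^s$ are disjoint modulo $\mathbb Z^s$. Since $s>\mu d$, their number exceeds $\lceil8/r\rceil^d$ for large $N$. Hence there is a smooth $\mathbb Z^s$-periodic map $\Theta:\mathbb R^s\to\mathbb R^d$ which is constant on each cube, and whose values on the cubes are $r/16$-dense modulo $\mathbb Z^d$ in the maximum norm. Set $\theta_k(j):=\Theta(N^kj)$. As $\beta'<1$ and $\delta rN=N^{-\lambda}$, conditions (4) hold for large $N$.

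To verify (P), start with $\zeta_0:=\zeta$. Given $\zeta_k$ with $|\zeta_k|_\infty\le\frac1{16}$, choose a digit $m_k$ and a vector $t_k$ such that

$$\delta^{-k}a+\Theta(m_k/N)+t_k\in\mathbb Z^d,\qquad|t_k-\zeta_k|_\infty\le r/16,$$

and put $\zeta_{k+1}:=(\zeta_k-t_k)/r$. Then $|t_k|_\infty\le\frac18$ and $\sum r^kt_k=\zeta$. For $j:=\sum m_kN^{-k-1}$, the point $N^kj$ lies modulo $\mathbb Z^s$ in the cube with digit $m_k$. Thus $\theta_k(j)=\Theta(m_k/N)$, as required.

*Step 2: the choice in case 2.* Let $\delta:=1/16$. Let the $r_k$ be reciprocals of integers, decreasing fast enough for the first three conditions in (4). Put $\ell_k:=8^{-k}r_k$ and $\theta_k(j):=j/\ell_k$. The last condition in (4) holds because $\delta^kr_k/\ell_k=2^{-k}$.

Property (P) can be checked coordinatewise, so assume $d=1$. For integers $n_k$ to be chosen, put

$$t_k(j):=n_k-\delta^{-k}a-j/\ell_k .$$

The affine function $\sum_{i\le k}r_it_i(j)$ has slope $-S_k$, where $S_k:=\sum_{i\le k}8^i$. Let $j_k$ be the point where it equals $\zeta$. Take $n_0=0$, and choose $n_{k+1}$ so that $|t_{k+1}(j_k)|\le\frac12$. Then $j_{k+1}-j_k=r_{k+1}t_{k+1}(j_k)/S_{k+1}$, whence

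$$|j_{k+1}-j_k|\le\tfrac12\ell_{k+1},\qquad|t_{k+1}(j_{k+1})|=|t_{k+1}(j_k)|\,\frac{S_k}{S_{k+1}}\le\frac1{16}.$$

Also $|t_0(j_0)|=|\zeta|\le\frac1{16}$. The limit $j$ of the $j_k$ satisfies $|j-j_k|\le\ell_{k+1}\le\ell_k/16$. Hence $|t_k(j)|\le\frac18$. Since $S_k|j-j_k|\to0$, we get $\sum r_kt_k(j)=\zeta$. All $1/\ell_k$ are integers, so $j$ may be reduced modulo one.

*Step 3: definition of $\Gamma$.* Take a smooth $1$-periodic function $\psi$ with $\psi''\ge-1$ and $\psi(t)=-t^2/2$ for $|t|\le\frac14$. For instance, let $\psi''+1$ on $[0,1]$ be a bump of integral one, supported in $(\frac14,\frac34)$ and symmetric about $\frac12$. Put $\Psi(a):=\sum_{i=1}^d\psi(a_i)$ and

$$W(j,a):=\sum_{k\ge0}\delta^kr_k\Big[\Psi\big(\delta^{-k}a+\theta_k(j)\big)+\tfrac12|\delta^{-k}a|^2\Big].\tag{5}$$

By (4), $\kappa:=\sum r_k\delta^{-k}\le2$ and $W$ is of class $C^1$. Each summand is convex in $a$.

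The derivative $\partial W/\partial a_i$ depends only on $(j,a_i)$. By periodicity of $\psi$, it increases by at least $r_k$ when $a_i$ increases by $\delta^k$. Therefore $D_aW(j,\cdot)$ is a bijection of $\mathbb R^d$, and

$$|a-a'|_\infty\le\delta^k\big(1+r_k^{-1}|D_aW(j,a)-D_aW(j,a')|_\infty\big)\qquad(\forall k).\tag{6}$$

By (6), its inverse $A(j,z)$ is jointly continuous. Consequently

$$\Gamma(j,z):=\max_{a\in\mathbb R^d}\{\langle a,z\rangle-W(j,a)\}$$

is of class $C^1$, with

$$D_z\Gamma(j,z)=A(j,z),\qquad D_j\Gamma(j,z)=-D_jW(j,A(j,z)).\tag{7}$$

*Step 4: Hölder continuity in case 1, for $\alpha>0$.* Let $q_1,q_2\in(0,1)$ and $0<\nu\le1$. Suppose that $q_1\le q_2^\nu$, with strict inequality if $\nu=1$. Summing geometric series gives

$$\sum_kq_1^k\min\{1,tq_2^{-k}\}\le Ct^\nu\qquad(0\le t\le1).$$

Apply this to the differentiated series (5), with $(q_1,q_2)$ equal to $(r,N^{-1})$, $(N^{-\lambda},N^{-1})$ and $(N^{-\lambda},\delta)$. Note that $\lambda-\beta'\mu=\mu-1\neq0$. We obtain the following Hölder exponents, each uniformly in the other variable:

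- $D_aW$ has exponent $\min\{1,\mu\}$ in $j$;
- $D_jW$ has exponent $\alpha$ in $j$;
- $D_jW$ has exponent $\min\{1,\lambda/(\beta'\mu)\}$ in $a$.

In (6), choose $k$ so that $r^k$ is comparable to the difference of the gradients. This shows that $A(j,\cdot)$ has exponent $\beta'$ for small increments, uniformly in $j$. Hence $A$ has joint exponent $\beta'\min\{1,\mu\}$.

If $\mu>1$, this exponent is $\beta'\ge\alpha$, and $D_jW$ is Lipschitzian in $a$. If $\mu<1$, it is $\beta'\mu>\lambda>\alpha$, and its product with the exponent of $D_jW$ in $a$ is $\lambda$. In both cases (7) shows that $\Gamma$ is of class $C^{1,\alpha}$.

*Step 5: proof of (3).* Given $z^0,a\in B$, apply (P) with $\zeta:=z^0-\kappa a$. For the resulting $j$,

$$D_aW(j,a)=\kappa a+\sum_kr_kt_k=z^0 .$$

The summands in (5) with index at most $k$ are affine on the ball of radius $\delta^k/8$ about $a$. The Hessians of the remaining summands have total norm at most $Cr_{k+1}\delta^{-k-1}$. Hence there is $C_1\ge1$, independent of $k$, $a$ and $z^0$, such that

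$$W(j,a+\eta)\le W(j,a)+\langle z^0,\eta\rangle+C_1r_{k+1}|\eta|\qquad\text{if }|\eta|=\delta^k/8.$$

For $z\in B$ with $t:=|z-z^0|>0$, choose $k$ with $2C_1r_{k+1}\le t<2C_1r_k$, and let $\eta$ point in the direction of $z-z^0$. Inserting $a+\eta$ in the definition of $\Gamma(j,z)$ gives

$$\Gamma(j,z)-\Gamma(j,z^0)-\langle a,z-z^0\rangle\ge\frac{\delta^k}{8}(t-C_1r_{k+1})\ge\frac{\delta^kt}{16}.$$

By concavity and (4), $\omega(t)\le2C_1\omega(r_k)\le C\delta^k$. This proves (3). □

**Theorem 1.** *Let Assumption 1 hold, and let $0\le\alpha\le\beta$. Then $M$ is reproduced at $(x^0,v^0)$ by a system of class $C^{1,\alpha}$ with index set $[0,1]^{\sigma(\alpha,\beta)}$. The map $L$ can be chosen Lipschitzian.*

*Proof.* If $E=\emptyset$, take $\tilde g\equiv1$ and $L\equiv0$. Otherwise apply Lemma 1. Let $\omega(t):=t^\beta$ if $\beta>0$, and let $\omega$ be a concave modulus of continuity of $D_z\varphi$ if $\beta=0$. Lemma 2 provides $\Gamma$ with $\sigma(\alpha,\beta)$ index variables. Let $\tilde K$ be the corresponding unit cube.

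Given $(u,v)$ and $z^0\in B$, let $a$ be the $z$-gradient of a function attaining the maximum $f_{u,v}(z^0)$. Then $|a|\le C$ and

$$f_{u,v}(z)\ge f_{u,v}(z^0)+\langle a,z-z^0\rangle-C|z-z^0|\,\omega(|z-z^0|),$$

with $C$ independent of $u$, $v$ and $z^0$. Fix $R\ge C\max\{48,1/c_0\}$. By (3), applied to the slope $-a/R$, there is $j\in\tilde K$ such that $f_{u,v}+R\,\Gamma(j,\cdot)$ attains its minimum over $B$ at $z^0$. Define

$$\tilde g(j,x):=y+R\,\Gamma(j,z),\qquad L(u,v)(j):=\min_{z\in B}\{f_{u,v}(z)+R\,\Gamma(j,z)\}.\tag{8}$$

It follows that

$$\max_{j\in\tilde K}\{L(u,v)(j)-R\,\Gamma(j,z^0)\}=f_{u,v}(z^0)\qquad(\forall z^0\in B).$$

By Lemma 1, the two feasible sets agree on a fixed neighborhood of $x^0$ for all $(u,v)$ near $(0,v^0)$. The map $L$ is Lipschitzian because $\varphi$ is. Finally $D_x\tilde g(j,x^0)\xi=1$ for all $j$, so the new system satisfies EMFCQ and is metrically regular. □

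The converse rests on the following lemma. Its parameter $J$ will consist of an index together with the value of the right-hand side at that index.

**Lemma 3.** *Let $0<\beta\le1$, $0\le\alpha\le\beta$ and $\alpha<1$. Let $\varphi:\mathbb R^{s+1}\times\mathbb R^d\to\mathbb R$ be compactly supported and of class $C^{1,\alpha}$. Let $Q\subset\mathbb R^{s+1}$ be compact, and let $B\subset\mathbb R^d$ be the closed ball of radius $\rho>0$ about zero. Suppose that for all $a,b\in B$ and $|c|\le\rho$ there is $J\in Q$ with*

$$\varphi(J,z)\le c+\langle a,z\rangle-|z-b|^{1+\beta}\qquad(\forall z\in B)$$

*and with equality at $z=b$. Then $s>\gamma d$.*

*Proof.* Assume $s\le\gamma d$. Put

$$w(J,a):=\max_{z\in B}\{\varphi(J,z)-\langle a,z\rangle\},\qquad G(J,a,z):=w(J,a)-\varphi(J,z)+\langle a,z\rangle.$$

The function $w$ is Lipschitzian, and it is convex in $a$. Let $T$ be the set of those $(J,a)\in Q\times B$ for which the maximum is attained at a point $X=X(J,a)$ with

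$$G(J,a,z)\ge|z-X|^{1+\beta}\qquad(\forall z\in B).\tag{9}$$

The set $T$ is compact, and $X$ is unique and continuous on $T$. For $a\in B$ let

$$T_a:=\{J\mid(J,a)\in T\},\qquad F_a(J):=(X(J,a),w(J,a)).$$

By hypothesis,

$$F_a(T_a)\supseteq B\times[-\rho,\rho]\qquad(\forall a\in B).\tag{10}$$

We shall show that these images can have arbitrarily small measure. We repeatedly use the Taylor estimate

$$|\varphi(J+e,z)-\varphi(J,z)-D_J\varphi(J,z)e|\le C|e|^{1+\alpha}.\tag{11}$$

*Step 1: small sets have small images.* We claim that, uniformly in $a$,

$$\operatorname{meas}F_a(S)\le C\operatorname{meas}S\qquad\text{for all measurable }S\subseteq T_a.\tag{12}$$

Put $q(J):=D_J\varphi(J,X(J,a))$. Take $J,J'\in T_a$, and mark the quantities belonging to $J'$ by a prime. Adding the two inequalities (9) and using (11) gives

$$2|X-X'|^{1+\beta}\le\langle q-q',J-J'\rangle+C|J-J'|^{1+\alpha}.$$

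For $0<\ell\le1$ define $Y(J):=J+\ell^{1-\alpha}q(J)$. If $|Y-Y'|\le\ell$ and $t:=|J-J'|/\ell$, we obtain

$$2|X-X'|^{1+\beta}\le\ell^{1+\alpha}(t-t^2+Ct^{1+\alpha}).$$

Since $\alpha<1$, this forces $t\le C$. Thus $|X-X'|\le C\ell^\gamma$ and $|w-w'|\le C\ell$. So the $Y$-preimage of a cube of diameter $\ell$ has an $F_a$-image of measure at most $C\ell^{\gamma d+1}\le C\ell^{s+1}$.

Let $S$ be compact. The set $Y(S)$ lies within distance $C\ell^{1-\alpha}$ of $S$. As $\ell\to0$, it therefore meets at most $C(\operatorname{meas}S+o(1))\ell^{-s-1}$ grid cubes of diameter $\ell$. This proves (12) for compact $S$. Increasing unions give (12) for relatively open subsets of $T_a$, and outer regularity gives it in general.

*Step 2: an estimate for differences.* Write

$$\Delta_e^2w(J,a):=w(J+e,a)+w(J-e,a)-2w(J,a).$$

Applying (11) at a maximizer gives $\Delta_e^2w\ge-C|e|^{1+\alpha}$. For a fixed smooth compactly supported $\chi\ge0$ we also have

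$$\int\chi\,\Delta_e^2w\,dJ=\int w\,\Delta_e^2\chi\,dJ=O(|e|^2),$$

uniformly for bounded $a$. Let $Q'$ be the closed $1$-neighborhood of $Q$, and take $\chi=1$ on $Q'$. The two estimates yield

$$\int_{Q'}|\Delta_e^2w(J,a)|\,dJ\le C|e|^{1+\alpha}\qquad(|e|\le1,\ |a|\le\rho+1).\tag{13}$$

Suppose that $(J,a)$ and $(J+e,a)$ belong to $T$, and put $X_e:=X(J+e,a)$. Expanding $\varphi(\cdot,X_e)$ about $J+e$ in the directions $\pm e$, we get

$$|X_e-X|^{1+\beta}\le G(J,a,X_e)\le\Delta_e^2w(J+e,a)+C|e|^{1+\alpha}.\tag{14}$$

At such points define

$$P_e(J,a):=|e|^{-\gamma}(X_e-X),$$

and put $P_e:=0$ elsewhere on $T$. By (13) and (14), the functions $|P_e|^{1+\beta}$, $0<|e|\le1$, are bounded in $L^1(T)$.

By continuity of translation in $L^1$, the set of $(J,a)\in T$ with $(J+e,a)\notin T$ has measure tending to zero as $e\to0$. Finitely many such sets may thus be ignored in statements about convergence in measure. In the next two steps we prove that

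$$P_e\to0\quad\text{in measure on }T\quad\text{as }e\to0.\tag{15}$$

*Step 3: proof of (15) for $\beta<1$.* For almost every $(J,a)\in T$, the point $a$ is a density point of $T^J:=\{a'\mid(J,a')\in T\}$. Fix such a pair. Then $\operatorname{dist}(a+\eta,T^J)=o(|\eta|)$ as $\eta\to0$.

Adding the inequalities (9) for two slopes gives

$$|X(J,a')-X(J,a'')|\le|a'-a''|^{1/\beta}\qquad(a',a''\in T^J).$$

Let $N$ be a positive integer. Every $a'\in T^J$ close enough to $a$ can be joined to $a$ by $N$ steps in $T^J$, each of length at most $2|a'-a|/N$. Hence $|X(J,a')-X|\le N(2|a'-a|/N)^{1/\beta}$. Since $N$ is arbitrary and $1/\beta>1$,

$$|X(J,a')-X|=o(|a'-a|^{1/\beta}).$$

Fix $R>0$, and let $z\in B$ with $t:=|z-X|\downarrow0$. Choose $a'\in T^J$ with

$$a-a'=Rt^{\beta-1}(z-X)+o(t^\beta).$$

Then $X':=X(J,a')=X+o(t)$. The maximizing properties of $X$ and $X'$ give

$$G(J,a,z)\ge\langle a-a',z-X'\rangle=(R+o(1))\,t^{1+\beta}.$$

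As $R$ is arbitrary, $|z-X|^{1+\beta}/G(J,a,z)\to0$ as $z\to X$.

Now $X_e\to X$ by continuity. By (13) and (14), $|P_e|^{1+\beta}$ is therefore the product of a function tending to zero almost everywhere and a function bounded in $L^1(T)$. This proves (15).

*Step 4: proof of (15) for $\beta=1$.* Here $2\gamma=1+\alpha<2$. Let $\nu$ be a coordinate vector of $\mathbb R^d$. At points of $T$, the vector $-X$ is a subgradient of $w(J,\cdot)$. A convex function of one variable has a second-order expansion almost everywhere. By Fubini's theorem,

$$H_\eta(J,a):=\eta^{-2}\big[w(J,a+\eta\nu)-w(J,a-\eta\nu)+2\eta\langle X,\nu\rangle\big]\to0\qquad(\eta\downarrow0)$$

almost everywhere on $T$, and hence in measure.

Fix $R>0$, put $\eta:=R|e|^\gamma$, and take second differences in $J$. This gives

$$\frac{\langle\Delta_e^2X,\nu\rangle}{|e|^\gamma}=\frac R2\,\Delta_e^2H_\eta-\frac{\Delta_e^2w(J,a+\eta\nu)-\Delta_e^2w(J,a-\eta\nu)}{2R\,|e|^{1+\alpha}}.$$

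The first term on the right tends to zero in measure, because translations preserve measure. By (13), the second has $L^1$ norm at most $C/R$ for small $e$. Since $R$ is arbitrary, $|e|^{-\gamma}\Delta_e^2X\to0$ in measure.

For a fixed integer $N\ge2$, suppressing $a$, we have

$$X(J+Ne)-X(J)-N\big(X(J+e)-X(J)\big)=\sum_{i=1}^{N-1}(N-i)\,\Delta_e^2X(J+ie).$$

Hence $P_e-N^{\gamma-1}P_{Ne}\to0$ in measure. For $|Ne|\le1$, the $L^2$ norm of $P_{Ne}$ is bounded independently of $N$. Since $\gamma<1$ and $N$ is arbitrary, (15) follows.

*Step 5: the contradiction.* Fix $\tau>0$. Call $e$ *good* for $(J,a)\in T$ if $(J+e,a)\in T$ and $|P_e(J,a)|\le\tau$. Let $S_{a,\ell}$ consist of those $J\in T_a$ for which the good vectors fill at least three quarters of the ball $|e|\le\ell$. By (15) and Fubini's theorem,

$$\int_B\operatorname{meas}(T_a\setminus S_{a,\ell})\,da\to0\qquad(\ell\downarrow0).$$

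Choose $\ell\le1$ and $a\in B$ with $\operatorname{meas}(T_a\setminus S_{a,\ell})\le\tau$.

There is $c_1>0$, depending only on $s$, such that two balls of radius $\ell$ with centers at distance at most $c_1\ell$ have a union of less than $3/2$ times the volume of one of them. If $J,J'\in S_{a,\ell}$ are that close, then $J+e=J'+e'$ for some good $e,e'$ of length at most $\ell$. Hence $|X-X'|\le2\tau\ell^\gamma$, while $|w-w'|\le C\ell$. Covering $Q$ by $C\ell^{-s-1}$ cubes of diameter $c_1\ell$, we find

$$\operatorname{meas}F_a(S_{a,\ell})\le C\ell^{-s-1}(\tau\ell^\gamma)^d\,\ell\le C\tau^d.$$

Together with (12), this gives $\operatorname{meas}F_a(T_a)\le C(\tau+\tau^d)$, with $C$ independent of $a$, $\ell$ and $\tau$. For small $\tau$ this contradicts (10). □

**Theorem 2.** *Let $d=n-p-1\ge1$ and $0\le\alpha\le\beta\le1$. There is a system satisfying Assumption 1 whose feasible set mapping is not reproduced at $(x^0,v^0)$ by any system of class $C^{1,\alpha}$ with fewer than $\sigma(\alpha,\beta)$ index variables, whatever its compact index set. For $\beta=1$ the system can be chosen with polynomial data.*

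*Proof.* First let $\beta>0$ and $\alpha<1$. Write $x=(x',z,y)\in\mathbb R^p\times\mathbb R^d\times\mathbb R$, put $f_{a,b}(z):=\langle a,z\rangle-|z-b|^{1+\beta}$, and consider

$$x'=u,\qquad y-f_{a,b}(z)\ge v(a,b)\quad(\forall(a,b)\in K:=[-1,1]^{2d}),\tag{16}$$

with $x^0=0$ and $v^0=0$. This system is of class $C^{1,\beta}$, and it is polynomial if $\beta=1$. It satisfies (2) with the last coordinate vector $\xi$. Near zero, $M(0,0)$ is the cone $\{x'=0,\ y\ge\sum_i|z_i|\}$.

Suppose that a $C^{1,\alpha}$ system with index set $\tilde K\subset\mathbb R^s$ reproduces $M$. It has active indices at zero, because zero is a boundary point of the cone relative to $\{x'=0\}$. For each such index $j$, the functional $D_x\tilde g(j,0)$ is nonnegative on the cone. By EMFCQ it does not vanish identically on $\{x'=0\}$. Since $\xi$ is relatively interior to the cone, $D_x\tilde g(j,0)\xi>0$.

Thus Lemma 1 applies to the new system with the given coordinates $(z,y)$. Let $\varphi$ and $K^*$ be the resulting objects. By continuity of $L$ there is $\varepsilon>0$ with the following property. For $\|v\|\le2\varepsilon$ the functions $L(0,v)$ are uniformly bounded, and for $|z|,|y|\le\varepsilon$,

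$$(0,z,y)\in M(0,v)\iff y\ge\max_{j\in K^*}\varphi\big(j,L(0,v)(j),0,z\big).\tag{17}$$

Let $\Lambda$ be a Lipschitz constant of $(a,b)\mapsto f_{a,b}(z)$ on $K$, valid for all $|z|\le1$. Let $B$ be the ball about zero of radius $\rho\le\min\{1,\varepsilon\}$, where $\rho>0$ is so small that

$$f_{a',b'}(z)-f_{a,b}(z)\le\varepsilon,\qquad|c+f_{a,b}(z)|<\varepsilon$$

for all $(a',b')\in K$, all $a,b,z\in B$, and $|c|\le\rho$. Given such $a,b,c$, put

$$v(a',b'):=c-\min\{\varepsilon,\ \Lambda|(a',b')-(a,b)|\}.$$

Then $\|v\|\le2\varepsilon$, and for $z\in B$ the inequalities in (16) reduce to the single inequality $y\ge c+f_{a,b}(z)$. Hence the maximum in (17) equals $c+f_{a,b}(z)$ on $B$.

Choose $j$ attaining this maximum at $z=b$, and put $J:=(j,L(0,v)(j))$. These points lie in a fixed compact subset of $\mathbb R^{s+1}$. So the function $(J,z)\mapsto\varphi(J,0,z)$ satisfies the hypothesis of Lemma 3. We conclude that $s>\gamma d$, that is, $s\ge\sigma(\alpha,\beta)$.

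The two remaining cases follow from this one. If $\alpha=\beta=0$, use (16) with an exponent $\beta'>0$ so small that $d/(1+\beta')\ge d-1$. If $\alpha=\beta=1$, regard the new system as being of class $C^{1,\alpha'}$, with $\alpha'<1$ and $(1+\alpha')d/2\ge d-1$. In both cases we obtain $s>d-1$. □

## 3. Concluding Remarks

Together, the two theorems show that $\sigma(\alpha,\beta)$ is the exact worst-case number of index variables for reproduction in the sense of Definition 1. It makes no difference whether the new index set must be a cube or may be any compact set. Since (16) is polynomial for $\beta=1$, the number $\sigma(\alpha,1)$ is also exact for given systems of class $C^k$, $2\le k\le\infty$. For example, let $n=4$ and $p=0$. Two index variables suffice for all metrically regular $C^2$ systems precisely when the new system is allowed a smoothness $C^{1,\alpha}$ with $\alpha<\frac13$.

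For $\beta>0$ the function $\Gamma$ depends only on $d$, $\alpha$ and $\beta$. Thus (8) is a normal form: apart from the affine coordinates and the factor $R$, all information about the given inequalities is carried by the right-hand side.

The results are local and concern right-hand side perturbations only; the additional parameter $t$ of [9] is kept fixed. The map $L$ is in general nonlinear, and the new nominal right-hand side need not be zero. We make no claim that the reduction lowers the cost of solving the problem, because the series (5) oscillates in the index on all scales.
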